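# Hiding DNF from Statistical Queries by Nesting Inclusion-Exclusion Gaps

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In Valiant's PAC model [21], a learner draws examples $(x,y)$, where $x\in\{0,1\}^n$ follows an unknown distribution and $y=f(x)$ for an unknown member $f$ of a known class. It must produce a hypothesis $h$ whose accuracy $\mathrm{acc}(h)=\Pr[h(x)=y]$ is high. A *statistical query* (SQ) learner [12] never sees an individual example. It asks only for approximate averages, which makes it tolerant of white noise. It works in *rounds*: it submits a batch of queries, reads the answers, and designs the next batch.

Bshouty [3] learned polynomial-size DNF in time $2^{\tilde O(\sqrt n)}$. Tarui and Tsukiji [20] obtained this time with an SQ algorithm based on approximate inclusion-exclusion [14], and Klivans and Servedio [13] lowered the exponent to $n^{1/3}$. Tarui and Tsukiji also sought to show that an exponential cost is unavoidable. They gave a distribution on which a conjunction has accuracy $1-\varepsilon$, while no function of $c\sqrt{n\varepsilon}$ variables beats a coin. That bound applies to one kind of search, and it needs noisy labels.

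Later work gives three kinds of SQ lower bounds.

- For unrestricted SQ algorithms, DNF requires $n^{\Omega(\log n)}$ [1].
- For algorithms that ask only for correlations with the label, DNF requires $2^{\Omega(n^{1/3})}$ [4, 8, 18], and noisy conjunctions require $2^{\Omega(\sqrt n)}$ [9]. Diakonikolas, Kane and Ren [7] beat the second bound by first examining the distribution and then choosing their features; see also Patel [16].
- For algorithms that ask all label-dependent queries in a single round, Daniely and Feldman [6] proved $2^{\Omega(n^{1/3})}$ for decision lists. Dagan and Feldman [5] gave an exponential one-round bound for halfspaces with a large margin.

The exponential bounds above do not exclude two rounds of general queries, and Daniely and Feldman asked for bounds against multiple rounds. Separations between numbers of rounds are known for a fixed-distribution parity problem [11] and for locally private pointer chasing [10], but these are not distribution-free learning problems.

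This paper proves exponential lower bounds for every constant number of rounds, without label noise. It also shows that each additional round can save an exponential factor on a natural subclass of DNF.

A *$k$-block decision list* is a sequence $(G_1,b_1),\dots,(G_k,b_k)$, where each $G_j$ is a disjunction of literals and each $b_j$ is a bit. Its value is $b_j$ for the first true $G_j$, and 0 if no $G_j$ is true. We write $\mathrm{DL}_k$ for this class. Its members are DNF formulae with $O(n)$ terms, and also halfspaces with integer weights $n^{O(k)}$.

The positive result is Rivest's algorithm [17], arranged in rounds.

**Theorem 1.1.** $\mathrm{DL}_k$ is learnable to accuracy $1-\varepsilon$ in $k$ rounds, each having $4n$ queries of tolerance $\varepsilon/(4n)$.

Our first negative result says that no round can be spared.

**Theorem 1.2.** Let $r\ge1$ and $d=\lfloor n^{1/(2^{r+1}-2)}/36\rfloor\ge1$. Suppose that an $r$-round algorithm, using $q$ queries of tolerance $\tau$, learns $\mathrm{DL}_{r+1}$ to accuracy $2/3$ with probability $2/3$. Then
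$$q/\tau^2\ \ge\ 2^{d}/12 .$$

For $r=1$ the exponent is $\sqrt n$, which is optimal up to a logarithmic factor by Proposition 4.1.

For general DNF, even an exponentially small advantage is out of reach. This remains true for *extended* algorithms, whose correlation queries may be fully adaptive and do not count as rounds.

**Theorem 1.3.** Let $r\ge0$ and $d=\lfloor n^{1/(2^{r+2}-1)}/13\rfloor\ge1$. Take any extended $r$-round algorithm that uses at most $2^{d/4}$ queries of tolerance $2^{-d/4}$. There are a read-once DNF formula, a distribution and an oracle for which
$$\Pr\bigl[\mathrm{acc}(h)>1/2+2^{-d/4}\bigr]\ \le\ 16\cdot2^{-d/4}.\tag{1}$$

The same proof extends the negative result of Tarui and Tsukiji, whose exponent $\sqrt{n\varepsilon}$ appears at $r=0$.

**Theorem 1.4.** Let $r\ge0$, $0<\varepsilon\le1/2$ and $d=\lfloor\sqrt\varepsilon\,n^{1/(2^{r+2}-2)}/5\rfloor\ge1$. Take any extended $r$-round algorithm that uses at most $2^{d/4}$ queries of tolerance $2^{-d/4}$. There are a distribution of labelled examples and an oracle such that some conjunction has accuracy at least $1-\varepsilon$, and yet (1) holds.

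Thus no SQ algorithm with a bounded number of rounds learns DNF, decision lists, polynomial-weight halfspaces or noisy conjunctions with $q/\tau=2^{n^{o(1)}}$. For decision lists, DNF and noisy conjunctions, quasi-polynomial $q/\tau$ requires $(1-o(1))\log_2\log n$ rounds. We do not obtain an exponential bound for an unlimited number of rounds, and we do not claim that the exponents are tight for larger $r$.

Two ingredients of the proofs are known. Linial and Nisan [14] found two distributions that agree on all short intersections and are distinguished by a disjunction. Such a pair can be read as a secret sharing of one bit [2, 15]. Sherstov's pattern matrices [18] supply a random key that hides the bit from every query chosen without knowledge of the key. The difficulty is that the distribution of the examples reveals the key.

We allow the key to leak and apply the encoding to its own output. A disjunction of disjunctions is a disjunction, so the target remains simple, while each round uncovers only one more key. A second device removes the noise. Decoding errors are corrected by a flag that is itself secret-shared, at the price of one block in the list.

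## 2. Learning Frameworks

Let $P$ be a distribution on $\{0,1\}^n\times\{0,1\}$. A *query* is a function $\phi$ from this set to $[-1,1]$, and $P(\phi)$ denotes its expectation. It is a *correlation query* if $\phi(x,y)=(2y-1)g(x)$ for some $g$. An *oracle of tolerance $\tau$* answers $\phi$ with a number within $\tau$ of $P(\phi)$. Its choice may depend on the history.

**Definition 2.1.** An *$r$-round algorithm* submits $r$ batches of queries and then outputs a Boolean function $h$. Each batch may depend on its coins and on all earlier answers. An *extended $r$-round algorithm* may also ask correlation queries, one at a time, before, between and after the batches. In both cases $q$ bounds the total number of queries.

There is no limit on computation or on the form of $h$. By stopping the algorithm when necessary, we assume that it respects $q$ and $r$ on every sequence of answers.

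**Definition 2.2.** An algorithm *learns* a class to a given accuracy with a given probability if it does so for every $f$ in the class, every distribution of $x$, and every oracle for the distribution of $(x,f(x))$.

We call $P$ *balanced* if $\Pr[y=1]=1/2$. The uniform distribution on $\{0,1\}^m\times\{0,1\}$ is denoted by $U$, with $m$ clear from the context. We write $\chi_S(u)=(-1)^{\sum_{i\in S}u_i}$, and $\hat g(S)$ for Fourier coefficients. Examples with fewer than $n$ variables are padded with zeros.

## 3. Gaps in Inclusion-Exclusion Formulae

We prove the two known ingredients in the forms needed later. The first is the negative theorem of Linial and Nisan. Its proof here follows Špalek's use of square nodes [19].

**Lemma 3.1.** (Linial and Nisan [14]) Let $c\ge6$ and $d\ge1$ be integers, and let $B=cd^2$. There are distributions $\mu_0,\mu_1$ on $\{0,1\}^B$ such that:

1. Every polynomial of degree at most $d$ has the same expectation under both.
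2. A string drawn from $\mu_1$ is never zero.
3. A string drawn from $\mu_0$ is zero with probability at least $1-4/c$.

*Proof.* Let $T=\{0,1\}\cup\{cj^2:1\le j\le d\}$, and for $t\in T$ put
$$\omega(t)=\prod_{t'\in T\setminus\{t\}}(t-t')^{-1}.$$
Since $|T|=d+2$, Lagrange interpolation gives $\sum_{t}\omega(t)p(t)=0$ whenever $\deg p\le d$. In particular, the positive and the negative values of $\omega$ have the same total absolute value $Z$.

The signs of $\omega(0)$ and $\omega(1)$ are opposite. To draw from $\mu_b$, choose $t$ with probability $|\omega(t)|/Z$ among the points where $\omega$ has the sign of $\omega(b)$. Then choose a uniform string of weight $t$. Item 2 is immediate.

Given the weight $t$, a product of $l$ distinct variables has expectation $\binom tl/\binom Bl$. This is a polynomial of degree $l$ in $t$, which proves item 1.

Finally, $\prod_{1\le i\le d,\ i\ne j}|j^2-i^2|=(d+j)!(d-j)!/(2j^2)$, so
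$$\frac{|\omega(cj^2)|}{|\omega(0)|}=\frac{2}{cj^2-1}\cdot\frac{d!^2}{(d+j)!\,(d-j)!}\le\frac{2}{(c-1)j^2}.$$
Since $Z\ge|\omega(0)|$, a string drawn from $\mu_0$ is nonzero with probability at most $\pi^2/(3(c-1))\le4/c$. □

A *key* of length $N$ is a uniformly random pair $\kappa=(v,w)\in\{0,1\}^N\times\{0,1\}^N$. For $u\in\{0,1\}^N$, let $\mathrm{Hide}_\kappa(u)$ be the random string $x=(x_{i,0},x_{i,1})_{i\le N}$ in which $x_{i,v_i}=u_i\oplus w_i$ and the other $N$ bits are independent fair coins. Once the key is fixed, each $u_i$ is a literal of $x$.

**Lemma 3.2.** (Sherstov [18]) Let $\Delta:\{0,1\}^N\to\mathbb R$ satisfy $\sum_u\Delta(u)\chi_S(u)=0$ for all $|S|\le d$. Then every $g:\{0,1\}^{2N}\to[-1,1]$ satisfies
$$\mathbf E_\kappa\Bigl[\Bigl(\sum_u\Delta(u)\,\mathbf E\,g(\mathrm{Hide}_\kappa(u))\Bigr)^2\Bigr]\le2^{-d-1}\|\Delta\|_1^2 .$$

*Proof.* Put $\Delta_S=\sum_u\Delta(u)\chi_S(u)$ and $S_v=\{(i,v_i):i\in S\}$. Averaging over the fair coins shows that the sum in parentheses equals
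$$\sum_{|S|>d}\hat g(S_v)\,\chi_S(w)\,\Delta_S .$$
Its mean square over $w$ is $\sum_{|S|>d}\hat g(S_v)^2\Delta_S^2$, and $|\Delta_S|\le\|\Delta\|_1$. A given set of coordinates of $x$ can equal $S_v$ for at most one $S$, and it does so with probability at most $2^{-|S|}$ over $v$. Parseval's identity completes the proof. □

## 4. Learnability of Decision Lists

**Proof of Theorem 1.1.** The algorithm builds a list of rules $(\lambda,b)$, where $\lambda$ is a literal. Let $R_j$ be the set of inputs that satisfy no literal listed before round $j$.

In round $j$, ask for
$$\Pr[x\in R_j,\ \lambda(x)=1,\ y\ne b]$$
for every literal $\lambda$ and bit $b$. Whenever the answer is at most $\tau$ and $\lambda$ is not yet listed, append $(\lambda,b)$. After $k$ rounds, output the list with default value 0.

Let the target be $(G_1,b_1),\dots,(G_k,b_k)$. We claim that all literals of $G_j$ are listed by the end of round $j$. By induction, $G_1,\dots,G_{j-1}$ are false on $R_j$. Hence a true literal of $G_j$ forces $y=b_j$ there, and its query has value 0. This proves the claim.

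It follows that the target is 0 wherever the default is used. There are at most $2n$ rules, and each causes error at most $2\tau$. The total error is at most $4n\tau=\varepsilon$. □ Theorem 1.1

With exponentially many queries, approximate inclusion-exclusion makes one round sufficient.

**Proposition 4.1.** For $0<\varepsilon\le1/2$, the class $\mathrm{DL}_k$ is learnable to accuracy $1-\varepsilon$ in one round with $q/\tau=2^{O(\sqrt n\log n\log(k/\varepsilon))}$.

*Proof.* By [14], every disjunction is within $\delta$, on the whole cube, of a polynomial of degree $t=O(\sqrt n\log(1/\delta))$. Take $\delta=\varepsilon/(8k)$.

A list $f$ equals $\sum_jb_j(G_{\le j}-G_{\le j-1})$, where $G_{\le j}=G_1\vee\dots\vee G_j$. So it is within $\varepsilon/4$ of a polynomial $p$ of degree $t$. Since $|p|\le2$, we have $\sum_S|\hat p(S)|\le2\sqrt M$, where $M$ is the number of sets of size at most $t$.

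Ask the $M$ queries $(2y-1)\chi_S(x)$ with tolerance $\varepsilon/(8\sqrt M)$. The answers determine $\mathbf E[(2y-1)f(x)]=\mathrm{acc}(f)-\Pr[y=0]$ to within $\varepsilon/2$ for every $f\in\mathrm{DL}_k$. Output a list with the largest estimate. □

## 5. Unlearnability of Decision Lists and DNF

We define two randomized maps on labelled examples. Both preserve the label.

**Definition 5.1.** Fix $m,c,d$, and take $B,\mu_0,\mu_1$ from Lemma 3.1. Given $(z,y)\in\{0,1\}^m\times\{0,1\}$, draw a string $u^\lambda$ from $\mu_{\lambda(z)}$, independently for each of the $2m$ literals $\lambda$. Set $a=1$ if some false literal $\lambda$ has $u^\lambda\ne0$, and set $a=0$ otherwise.

- The *plain encoder* lets $u$ be the concatenation of the strings $u^\lambda$.
- The *flagged encoder* appends two more strings $u^0,u^1\in\{0,1\}^B$ to $u$. It draws $u^y$ from $\mu_a$ with fresh randomness, and it sets $u^{1-y}=0$.

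Both output $W_\kappa(z,y)=(\mathrm{Hide}_\kappa(u),y)$. The number of output variables is $4mB$ for the plain encoder and $4(m+1)B$ for the flagged one.

For a fixed key, the condition $u^\lambda\ne0$ is a disjunction $O_\lambda$ of $B$ literals of the output. Likewise $u^0\ne0$ and $u^1\ne0$ are disjunctions $O_0$ and $O_1$. All these disjunctions use disjoint sets of variables.

Write $W_\kappa P$ for the distribution of the output when the input is drawn from $P$. A query chosen without the key learns almost nothing about $P$.

**Lemma 5.2.** For either encoder, every balanced $P$ and every query $\phi$,
$$\mathbf E_\kappa\bigl[\bigl((W_\kappa P)(\phi)-(W_\kappa U)(\phi)\bigr)^2\bigr]\le2^{1-d}.$$

*Proof.* We first show that, for $|S|\le d$, the expectation of $\chi_S(u)$ given $(z,y)$ does not depend on $z$. The character is a product of one factor for each string, and each factor has degree at most $d$.

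For the flagged encoder, condition on all the strings $u^\lambda$ belonging to literals. The factor on $u^{1-y}$ is 1. The factor on $u^y$ has the same expectation under $\mu_0$ and $\mu_1$, so its conditional expectation is a constant, whatever $a$ is. For both encoders, the remaining factors are independent, and their expectations do not depend on the values $\lambda(z)$.

Now let $\Delta_b$ be the difference between the distributions of $u$, given $y=b$, for inputs drawn from $P$ and from $U$. It satisfies the hypothesis of Lemma 3.2, and $\|\Delta_b\|_1\le2$. Since both input distributions are balanced, the difference in the statement equals $(D_0+D_1)/2$, where
$$D_b=\sum_u\Delta_b(u)\,\mathbf E\,\phi(\mathrm{Hide}_\kappa(u),b).$$
Lemma 3.2 gives $\mathbf E_\kappa D_b^2\le2^{1-d}$, and the result follows by convexity. □

We now nest the encoders. Take $W^0,\dots,W^{t-1}$ with the same $d$ and with independent keys, the output length of each being the input length of the next. For a balanced distribution $P_0$, put
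$$P=W^{t-1}\cdots W^0P_0,\qquad Q_i=W^{t-1}\cdots W^{t-i}\,U\quad(1\le i\le t).\tag{2}$$
The distribution $Q_i$ depends only on the $i$ outermost keys, and not on $P_0$.

**Lemma 5.3.** Fix the $i-1$ outermost keys and a query $\phi$. For every $\theta>0$, over the choice of the other keys,
$$\Pr\bigl[\,|P(\phi)-Q_i(\phi)|>\theta\,\bigr]\le2^{1-d}/\theta^2 .$$

*Proof.* Let $\psi(x,y)$ be the expected value of $\phi$ after $(x,y)$ has passed through the $i-1$ outermost encoders. This is a fixed query. Also fix the keys of $W^0,\dots,W^{t-i-1}$, and let $P'$ be the balanced distribution that these encoders produce from $P_0$.

Then $P(\phi)=(W^{t-i}P')(\psi)$ and $Q_i(\phi)=(W^{t-i}U)(\psi)$. The key of $W^{t-i}$ is still uniform, so Lemma 5.2 and Markov's inequality apply. □

In the *simulated run* of an algorithm with at most $t$ rounds, every query $\phi$ of round $i$ receives the answer $Q_i(\phi)$. By induction, the queries of round $i$ are determined by the coins and the $i-1$ outermost keys. We may therefore condition on these and apply Lemma 5.3 to each query of that round. Summing the expected numbers of inaccurate answers gives
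$$\Pr[\text{some simulated answer differs from }P(\phi)\text{ by more than }\theta]\le q\,2^{1-d}/\theta^2 .\tag{3}$$

The oracle in all our lower bounds returns the simulated answer when it lies within the tolerance, and the exact value otherwise. This is a valid oracle. The real run coincides with the simulated run whenever all simulated answers lie within the tolerance.

The next two lemmas show that the flags correct every error while revealing little about the label.

**Lemma 5.4.** Fix a key of the flagged encoder. For each $f\in\mathrm{DL}_k$, $k\ge1$, there is $f'\in\mathrm{DL}_{k+1}$ such that every input $(z,f(z))$ is always mapped to an example $(x,y)$ with $y=f'(x)$.

*Proof.* Let $f$ be $(G_1,b_1),\dots,(G_k,b_k)$. Replace each literal $\lambda$ of $G_j$ by $O_\lambda$, obtaining a disjunction $G_j'$. Let $f'$ be
$$(O_{1-b_1},\,1-b_1),\ \ (O_{b_1}\vee G_1',\,b_1),\ \ (G_2',b_2),\ \dots,\ (G_k',b_k).$$

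The disjunction $O_{1-y}$ is always false. Hence $f'(x)=y$ whenever $O_y$ is true.

If $O_y$ is false, then $a=0$, because $\mu_1$ never produces the zero string. In that case $O_\lambda(x)=\lambda(z)$ for every literal $\lambda$, and so $f'(x)=f(z)=y$. □

**Lemma 5.5.** Fix a key of the flagged encoder and a string $z$. The encodings of $(z,0)$ and $(z,1)$ can be coupled so that their strings $x$ differ with probability at most $4(m+1)/c$.

*Proof.* Use the same strings $u^\lambda$, the same draw from $\mu_a$ and the same fair coins in both encodings. The outputs agree if the draw from $\mu_a$ is zero. Exactly $m$ literals are false, so $\Pr[a=1]\le4m/c$. When $a=0$, the draw is nonzero with probability at most $4/c$. □

**Proof of Theorem 1.2.** Nest $t=r$ flagged encoders. Start with $m_0=1$ variable. Give $W^j$, which has $m_j$ input variables, the parameter $c_j=40\cdot2^j(m_j+1)$. Then
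$$m_{j+1}=4(m_j+1)c_jd^2\le640\cdot2^jd^2m_j^2 .$$
The numbers $A_j=1280\cdot2^jd^2m_j$ satisfy $A_{j+1}\le A_j^2$. Therefore
$$m_r\le A_r/A_0\le(1280\,d^2)^{2^r-1}\le(36d)^{2^{r+1}-2}\le n .$$

Choose a uniform bit $\beta$. Let $P_0$ be the distribution of $(z,z\oplus\beta)$ for a uniform bit $z$. It is balanced, and its label is a literal of $z$, hence a member of $\mathrm{DL}_1$. By Lemma 5.4, for every choice of $\beta$ and the keys, the distribution $P$ in (2) is labelled without error by a member of $\mathrm{DL}_{r+1}$.

Fix all the keys. The average of $P_0$ over $\beta$ is $U$, so the average of $P$ over $\beta$ is $Q_r$. Apply the coupling of Lemma 5.5 at each level. Under $Q_r$, the distributions of $x$ given $y=0$ and given $y=1$ then have total variation distance at most
$$\sum_{j<r}\frac{4(m_j+1)}{c_j}\le\sum_{j\ge0}\frac{2^{-j}}{10}=\frac15 .$$
Thus every function has accuracy at most $3/5$ under $Q_r$. In particular, no function has accuracy $2/3$ or more for both values of $\beta$.

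The simulated run does not depend on $\beta$, so its hypothesis reaches accuracy $2/3$ with probability at most $1/2$. By (3) with $\theta=\tau$, the real run succeeds with probability at most $1/2+q\,2^{1-d}/\tau^2$, averaged over $\beta$ and the keys. By assumption this average is at least $2/3$. Hence $q/\tau^2\ge2^d/12$. □ Theorem 1.2

The remaining two theorems use plain encoders.

**Lemma 5.6.** Let $s,t,d\ge1$ and $L\ge8$ be integers. There are a balanced $P_0$ and $t$ nested plain encoders, with at most $s(4Ld^2)^{2^t-1}$ output variables, having the following property. For every choice of the keys, some read-once CNF formula $f$ with $s$ clauses satisfies
$$\Pr_{P}[f(x)\ne y]\le\tfrac12(8/L)^s .$$

*Proof.* Under $P_0$, let $y$ be uniform and let $z=(y,\dots,y)\in\{0,1\}^s$. Start with the formula $z_1\wedge\dots\wedge z_s$, whose clauses have width $\ell_0=1$. At each level, replace every literal $\lambda$ by $O_\lambda$. The formula remains a read-once CNF with $s$ clauses.

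If the clauses entering $W^j$ have width $\ell_j$, give $W^j$ the parameter $c_j=L2^j\ell_j$. Then $\ell_{j+1}=L2^jd^2\ell_j^2$, and the number of variables is multiplied by $4\ell_{j+1}/\ell_j$. Induction gives
$$\ell_j=2^{-j}(2Ld^2)^{2^j-1}.$$
So the final number of variables is $s4^t\ell_t\le s(4Ld^2)^{2^t-1}$.

A true clause stays true at every level. Hence $f(x)=1$ whenever $y=1$.

A clause that is false before $W^j$ becomes true with probability exactly $1-\mu_0(0)^{\ell_j}$, where $\mu_0$ is the distribution used by $W^j$. This is at most $4\ell_j/c_j=4\cdot2^{-j}/L$. Different clauses use different strings $u^\lambda$, and each level uses fresh randomness. Given $y=0$, the clauses therefore end up true independently, each with probability at most $8/L$. An error requires all $s$ of them to end up true. □

**Proof of Theorem 1.3.** Negating the labels exchanges CNF with DNF and preserves correlation queries. So it is enough to find a read-once CNF formula.

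Apply Lemma 5.6 with $t=r+1$, $s=d$ and $L=40$. The number of variables is at most
$$d(160d^2)^{2^{r+1}-1}\le(13d)^{2^{r+2}-1}\le n .$$
Let $P^*$ be the noise-free distribution obtained from $P$ by replacing $y$ with $f(x)$. Put $\theta=2^{-d/4}/2$. For every query $\phi$,
$$|P^*(\phi)-P(\phi)|\le5^{-d}\le\theta .\tag{4}$$

Extend the simulated run by answering 0 to every correlation query outside the batches. These answers carry no information. Therefore, for $1\le i\le r+1$, such a query asked after exactly $i-1$ batches is determined by the coins and the $i-1$ outermost keys. The same holds for the queries of batch $i$, when $i\le r$.

Plain encoders ignore the label. Under $Q_i$ the label is thus uniform and independent of $x$, and every correlation query has $Q_i(\phi)=0$. So Lemma 5.3 applies to these queries as it does to the batches.

Regard the final hypothesis as one more correlation query $\phi_h(x,y)=(2y-1)(2h(x)-1)$, asked after $r$ batches. As in (3), all simulated answers, including the answer 0 to $\phi_h$, lie within $\theta$ of their values under $P$, except with probability at most
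$$(2^{d/4}+1)\,2^{1-d}/\theta^2\le16\cdot2^{-d/4}.$$

Outside this event, (4) shows that all simulated answers lie within the tolerance $2\theta$ for $P^*$. The real run on $P^*$ then equals the simulated run, and
$$\mathrm{acc}(h)=\tfrac12+\tfrac12P^*(\phi_h)\le\tfrac12+\theta .$$
This proves (1) on average over the keys, and hence for some fixed choice of them. □ Theorem 1.3

**Proof of Theorem 1.4.** Apply Lemma 5.6 with $t=r+1$, $s=1$ and $L=\lceil4/\varepsilon\rceil$, so that $8\le L\le5/\varepsilon$. The number of variables is at most
$$(20d^2/\varepsilon)^{2^{r+1}-1}\le(5d/\sqrt\varepsilon)^{2^{r+2}-2}\le n .$$
The formula is a single disjunction with error at most $4/L\le\varepsilon$. Repeat the preceding proof with $P$ itself in place of $P^*$. Finally, negate the labels to turn the disjunction into a conjunction. □ Theorem 1.4

The bounds also apply to learners that see only one bit from each example.

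**Corollary 5.7.** Suppose that a learner receives $M$ independent examples in $r$ batches. From each example it sees one bit, computed by a possibly randomized function chosen before that batch. If it learns $\mathrm{DL}_{r+1}$ to accuracy $2/3$ with probability $3/4$, then $M\ge2^{d/3}/12$, with $d$ as in Theorem 1.2.

*Proof.* Ask for the expectation of each bit with tolerance $1/(12M)$. Clip the answer to $[0,1]$, and replace the bit by a coin of that bias. The two executions can be coupled to agree with probability at least $11/12$. We obtain an $r$-round SQ algorithm with success probability at least $2/3$. Theorem 1.2 then gives $144M^3\ge2^d/12$. □
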